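# Jacobian Rank and Expressivity of Deep CNNs on a Given Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the tangent kernel of a finite network is nonsingular on a fixed training set. Known guarantees need either a layer with at least as many neurons as samples, or inputs that are random or generic. We assume only that the input patches are distinct, and allow both weights and biases to be shared. For scalar-output GELU networks of any depth and width, we give an exact formula for the rank of the Jacobian at almost every parameter. The kernel is nonsingular if and only if no subset of the samples outnumbers the parameters that act on it. For softplus networks, any $N$ parameters above the first layer give a nonsingular kernel on $N$ samples. The same holds above the second layer for the sigmoid, for which the exact formula fails. As a consequence, we determine within a factor of two how many neurons a shallow GELU network needs to fit all labels on any given set of inputs. The proofs strengthen the linear independence of CNN features to algebraic independence.

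## 1 Introduction

Whether a network with $p$ parameters can be fitted to $N$ labels is governed locally by the $N\times p$ Jacobian of its outputs. This matrix has rank $N$ exactly when the empirical tangent kernel (Jacot et al., 2018) is nonsingular. In that case all nearby outputs are attainable, and no nearby critical point of the squared loss is suboptimal. Many convergence proofs start from this property (Du et al., 2019; Chizat et al., 2019; Nguyen & Mondelli, 2020). It requires $p\ge N$, and the question is how much more it requires.

Two kinds of answers are available, see Table 1. The first kind holds for essentially every training set, but counts neurons. Nguyen & Hein (2017; 2018) need a layer with $N$ neurons. Other results for fixed data need large or infinite width (Du et al., 2019; Karhadkar et al., 2024; Carvalho et al., 2024). The second kind counts parameters, but takes the inputs to be random (Montanari & Zhong, 2022; Bombari et al., 2022) or outside an unspecified null set (Madden & Thrampoulidis, 2024; Madden, 2024). Such results do not cover Boolean inputs, grids or quantized images, which lie in a null set themselves.

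**Table 1.** Conditions for a Jacobian of rank $N$.

| Work | Training data | Size of the network |
|---|---|---|
| Nguyen & Hein (2018) | distinct patches | a layer with $N$ neurons |
| Carvalho et al. (2024) | distinct inputs | infinite width |
| Bombari et al. (2022) | random | $N\,\mathrm{polylog}\,N$ weights in one layer |
| Madden & Thrampoulidis (2024) | generic | $N$ hidden weights, one hidden layer |
| This paper (GELU) | distinct patches | necessary and sufficient condition (4) |

This leaves open the problem of deciding which networks have a nonsingular kernel on a *given* training set. To our knowledge, no characterization was known even for one hidden layer.

In this paper we solve the problem for scalar-output GELU networks, at every depth and with shared weights. Let $p'$ be the number of parameters above the first layer. Let $r(S)$ be the number of independent linear combinations of first-layer parameters that the samples in $S$ depend on. We prove that, for almost all parameters, the Jacobian has rank

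$$\rho=\min\Big\{N,\ \min_{S\subseteq[N]}\big(N-|S|+p'+r(S)\big)\Big\}.\tag{1}$$

For softplus and sigmoid networks we show that all parameters count in full, except possibly those of the first layer or the first two layers, respectively.

Our method comes from Nguyen & Hein (2018). They carry the distinctness of patches from layer to layer, scale one layer until a single term dominates, and use analyticity to pass from one parameter value to almost all. This excludes linear relations among features. We examine the same scaling with a theorem of Ostrowski and exclude polynomial relations as well. The rows of the Jacobian then behave as if they could be chosen separately, and Rado's theorem on independent transversals gives the rank. Proofs not given in the text are in the appendix.

## 2 Deep Networks with Shared Parameters

We begin with notation. Write $[a]=\{1,\dots,a\}$, and let $x_1,\dots,x_N\in\mathbb R^d$ be the training inputs. The network has $L\ge2$ layers of widths $n_1,\dots,n_L$, with $n_0=d$ and $n_L=1$. With $f_0(x)=x$, it computes

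$$g_k(x)=U_k^Tf_{k-1}(x)+b_k\quad(1\le k\le L),\qquad f_k(x)=\sigma(g_k(x))\quad(1\le k<L),$$

and its output is $g_L(x)$. The activation $\sigma$ acts componentwise, and $\circ$ denotes the componentwise product.

**Definition 2.1 (Layer with shared parameters).** Layer $k$ has its own parameter vector $\theta_k\in\mathbb R^{p_k}$, consisting of weights and biases. Each entry of $U_k\in\mathbb R^{n_{k-1}\times n_k}$ is either zero or a fixed nonzero multiple of one weight. Each entry of $b_k$ equals one of the biases. Every parameter occurs at least once. The possible values of $U_k$ are called *admissible*.

This covers fully connected layers and convolutions with strides and zero padding, with one bias per filter or one per neuron. Either type may be preceded by average pooling over disjoint windows. We identify $\theta_k$ with $(U_k,b_k)$ and put $\theta=(\theta_1,\dots,\theta_L)\in\mathbb R^p$ and $p'=p-p_1$.

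**Assumption 2.2 (Architecture).** For every $2\le k\le L$:

1. no row of $U_k$ is identically zero;
2. no vector $q\neq0$ satisfies $U_kq=0$ for all admissible $U_k$.

The first condition says that every hidden neuron is used. The second holds if each filter has a weight that reads a different neuron, or pooling window, at each position. This is the case for fully connected layers and standard convolutions.

We denote the vector of outputs by $F(\theta)=(g_L(x_i))_{i\in[N]}$ and its Jacobian by $J(\theta)\in\mathbb R^{N\times p}$. The tangent kernel is $JJ^T$. For $S\subseteq[N]$, the number $r(S)$ is the rank of the linear map

$$\theta_1\mapsto(g_1(x_i))_{i\in S}.$$

If the first layer is fully connected, then $r(S)=n_1(1+\dim S)$ for $S\ne\emptyset$, where $\dim S$ is the dimension of the affine hull of $\{x_i:i\in S\}$. For a convolution with one bias per filter, replace $n_1$ by the number of filters and the inputs by their patches.

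## 3 CNNs Produce Algebraically Independent Features

This section shows that, above the first layer, the hidden activations of the training samples satisfy no polynomial relation, however narrow the network is. We need the following condition on the data.

**Assumption 3.1 (Training data).** The linear forms $\theta_1\mapsto g_1(x_i)_h$, for $i\in[N]$ and $h\in[n_1]$, are pairwise different.

For a fully connected first layer, this says that the inputs are distinct. For a convolution with one bias per filter, it says that all input patches are distinct. With one bias per neuron, as in Nguyen & Hein (2018), only patches at the same position have to differ.

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function.

**Assumption 3.2 (Activation function).** The function $\sigma$ is one of the following, listed with auxiliary functions $A$ and $H$.

- Sigmoid: $\sigma(t)=1/(1+e^{-t})$, with $A=\sigma$.
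- Softplus: $\sigma(t)=\ln(1+e^t)$, with $H=\sigma$ and $A=H'$.
- GELU (Hendrycks & Gimpel, 2016): $\sigma(t)=t\Phi(t)$, with $H=\Phi$ and $A=H'=\phi$.

Assumptions 2.2, 3.1 and 3.2 are in force from now on. Let $I_k$ be the set of pairs $\nu=(i,h)$ of a sample and a neuron of layer $k$. We regard $z_\nu=g_k(x_i)_h$ as a real analytic function of $\theta$.

**Lemma 3.3.** *For $1\le k<L$, the functions $\sigma(z_\nu)$, $\nu\in I_k$, are linearly independent over $\mathbb R$. For $2\le k<L$, the same is true of the family $(z_\nu)_{\nu\in I_k}$ and of the family $(z_\nu^2)_{\nu\in I_k}$.*

Let $\mathcal R_k$ be the ring of polynomials in $\theta_k$ whose coefficients are real analytic functions of the other parameters. Functions are *algebraically independent* over a ring if no nonzero polynomial with coefficients in that ring vanishes identically on them. Our first main result reads as follows.

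**Theorem 3.4 (Algebraically Independent Features).**

1. *For $2\le k<L$, the functions $\sigma(z_\nu)$, $\nu\in I_k$, are algebraically independent over $\mathcal R_k$. For softplus and GELU, this holds jointly for the $2Nn_k$ functions $\sigma(z_\nu),\sigma'(z_\nu)$.*
2. *For softplus and GELU, the functions $H(z_\nu)$, $\nu\in I_1$, are algebraically independent over $\mathcal R_1[A(z_\nu):\nu\in I_1]$.*

The number of these functions may be far larger than $p$, so their values cannot be prescribed. The theorem says that no polynomial identity, and in particular no vanishing determinant, reflects this restriction.

The first layer is a true exception. If $x_1+x_2=x_3+x_4$, then the pre-activations of any of its neurons satisfy $e^{z_1}e^{z_2}=e^{z_3}e^{z_4}$. Yarotsky (2023) uses relations of this kind to limit networks with one transcendental layer, and shows that a second layer can escape the limitation. Linear independence of sigmoidal units goes back to Sussmann (1992). Soudry & Carmon (2016) make the slopes of piecewise linear units independent by multiplying them with noise. For the purpose of computing ranks, Theorem 3.4 provides such independence without changing the network.

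## 4 Jacobian Rank, Expressivity and Optimization

The derivative of $g_L(x_i)$ in a direction $v=(v_k)_{k=1}^L$, where $v_k=(\dot U_k,\dot b_k)$, is the number $\dot g_L$ given by

$$\dot g_1=\dot U_1^Tx_i+\dot b_1,\qquad \dot g_{k+1}=U_{k+1}^T(s_k\circ\dot g_k)+\dot U_{k+1}^Ta_k+\dot b_{k+1}.\tag{2}$$

Here $a_k=\sigma(g_k(x_i))$ are the activations and $s_k=\sigma'(g_k(x_i))$ are the slopes. We now replace the independent functions of Theorem 3.4 by free variables, neuron by neuron. In the following table, $z$ is the true pre-activation and $\eta$ is a free variable.

| | Layer 1 | Layers $2,\dots,L-1$ |
|---|---|---|
| Sigmoid | $a=\sigma(z),\ s=\sigma'(z)$ | $a$ free, $s=a-a^2$ |
| Softplus | $a=\eta,\ s=\sigma'(z)$ | $a$ and $s$ free |
| GELU | $a=z\eta,\ s=\eta+z\phi(z)$ | $a$ and $s$ free |

Let $\xi_i$ collect the free variables of sample $i$. Then (2) defines a vector $j_i(\theta,\xi_i)\in\mathbb R^p$, polynomial in $\xi_i$, through $\dot g_L=\langle j_i,v\rangle$. Let $\tilde J(\theta,\xi)$ be the matrix with rows $j_1,\dots,j_N$. Different rows contain different free variables.

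**Lemma 4.1.** *Let $E\subseteq\mathbb R^p$ be a linear subspace. For almost every $\theta$, the rank of $J(\theta)|_E$ equals the maximum rank of $\tilde J|_E$ over all real values of its arguments.*

For $S\subseteq[N]$, let $V_S(\theta)$ be the span of all vectors $j_i(\theta,\xi_i)$ with $i\in S$ and $\xi_i$ arbitrary.

**Lemma 4.2.** *Let $S\ne\emptyset$, and suppose that no row of $U_2,\dots,U_L$ vanishes at $\theta$. Then $v\perp V_S(\theta)$ if and only if $v_k=0$ for all $k\ge3$ and, for each $i\in S$, the vector $\dot g_2$ vanishes identically in $\xi_i$.*

These lemmas already show that the parameters of the upper layers count in full. Put $k_0=2$ for softplus and GELU, and $k_0=3$ for the sigmoid.

**Theorem 4.3 (Any $N$ Parameters Suffice).** *Let $E$ be a linear subspace of $\{v:v_k=0\text{ for }k<k_0\}$. For almost every $\theta$,*

$$\operatorname{rank}J(\theta)|_E=\min\{N,\dim E\}.$$

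Thus the kernel stays nonsingular if all but $N$ parameters are frozen, no matter which $N$ are kept in layers $k_0,\dots,L$. The theorem also yields a result for several outputs, where $Nm$ parameters are necessary.

**Corollary 4.4.** *Consider the same network with $m$ outputs. Suppose that the last two layers are fully connected, $L-1\ge k_0$, and $\lfloor n_{L-1}/m\rfloor(n_{L-2}+1)\ge N$. Then the Jacobian has rank $Nm$ for almost every $\theta$.*

The geometry of the data enters through the first layer, which the next lemma accounts for.

**Lemma 4.5.** *Let $\sigma$ be GELU, or let $\sigma$ be softplus and suppose that some admissible $U_2$ has rank $n_1$. Then, for almost every $\theta$ and all $S\subseteq[N]$,*

$$\dim V_S(\theta)\ge\min\{|S|,\ p'+r(S)\}.\tag{3}$$

**Theorem 4.6 (Exact Rank).** *Under the hypothesis of Lemma 4.5, let $\rho$ be given by (1). Then $\operatorname{rank}J(\theta)\le\rho$ for every $\theta$, with equality for almost every $\theta$.*

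**Proof.** The outputs on $S$ depend on $\theta$ only through $p'+r(S)$ linear forms. So the rows in $S$ have rank at most $p'+r(S)$, and the other rows add at most $N-|S|$. This proves the upper bound.

Now fix $\theta$ satisfying (3) for all $S$. The rows of $\tilde J(\theta,\cdot)$ can be chosen separately, so Rado's theorem (Lemma A.2) gives

$$\max_\xi\operatorname{rank}\tilde J(\theta,\xi)=\min_S\big(N-|S|+\dim V_S(\theta)\big)\ge\rho.$$

Lemma 4.1 with $E=\mathbb R^p$ completes the proof. $\square$

In two common situations the formula reduces to $\rho=\min\{N,p\}$. One is a fully connected first layer with inputs in general affine position. The other is a convolution with one bias per filter, when the patches of each image affinely span the patch space. In general $r$ is submodular, so $\rho$ can be computed in polynomial time for rational data (Grötschel et al., 1981).

The restriction on the activation function cannot be dropped.

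**Proposition 4.7.** *For one fully connected hidden neuron and the six inputs $\pm e_1,\pm e_2,\pm e_3\in\mathbb R^3$, one has $\rho=6$. With the sigmoid, $\operatorname{rank}J(\theta)\le5$ for every $\theta$.*

We turn to the consequences of Theorem 4.6. Observe that $\rho=N$ holds if and only if

$$|S|\le p'+r(S)\qquad\text{for all }S\subseteq[N].\tag{4}$$

**Corollary 4.8 (Conditions for Exact Fitting).** *Assume the hypothesis of Lemma 4.5. If (4) fails, then the tangent kernel is singular everywhere and $F(\mathbb R^p)$ has measure zero. If (4) holds, then:*

1. *The kernel is positive definite almost everywhere, and $F(\mathbb R^p)$ has nonempty interior.*
2. *Every $y\in\mathbb R^N$ is fitted exactly by a difference of two networks of the given architecture.*
3. *For almost every $\theta^0$, every $y$ and all sufficiently large $\beta$, gradient flow on $\frac12\|\beta(F(\theta)-F(\theta^0))-y\|^2$ started at $\theta^0$ converges to zero loss at an exponential rate.*

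Given the rank, the last item is the lazy training argument of Chizat et al. (2019). For one hidden layer the corollary becomes explicit.

**Corollary 4.9 (Width Needed on a Given Training Set).** *For $N\ge2$ distinct inputs, let*

$$n^*=\max_{\emptyset\ne S\subseteq[N]}\left\lceil\frac{|S|-1}{\dim S+2}\right\rceil.$$

*Consider fully connected GELU networks with one hidden layer. With fewer than $n^*$ neurons they fit only a null set of label vectors. With $n^*$ neurons they fit a set with nonempty interior, and with $2n^*$ neurons they fit every label vector.*

The classical width bounds are of order $N/d$ for inputs in general position (Baum, 1988) and of order $N$ in the worst case (Sontag, 1992). Corollary 4.9 locates every training set between these extremes. For instance, $n^*=\lceil(N-1)/3\rceil$ for collinear inputs. For the Boolean cube, $n^*=\lceil(2^d-1)/(d+2)\rceil$, because a $k$-dimensional affine subspace contains at most $2^k$ of its vertices.

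Deep ReLU networks can memorize arbitrary distinct inputs with $O(N)$ specially constructed weights (Yun et al., 2019), and Dirksen et al. (2026) study memorization by invariant CNNs. Theorem 4.6 concerns a different quantity, the rank at almost all weights, and determines it with no loss in constants.

## 5 Conclusion

We have determined the Jacobian rank of scalar-output GELU networks with shared parameters on every training set with distinct patches. The only obstruction to a nonsingular kernel is a subset of samples that depends on too few parameters. For softplus the exact formula is proved under a condition on the second layer. For the sigmoid it is false, although Theorem 4.3 still gives the rank up to $p_1+p_2$. The results do not bound the smallest eigenvalue of the kernel, which would require a quantitative separation of the inputs. They also do not cover ReLU or max pooling.

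## A Tools

We use four known results.

**Lemma A.1** (see Mityagin, 2015). *A nonzero real analytic function on $\mathbb R^p$ vanishes only on a null set.*

Applied to minors, this shows that a matrix with real analytic entries attains its maximum rank almost everywhere.

**Lemma A.2** (Rado, 1942; Perfect, 1969). *For nonempty sets $Y_1,\dots,Y_N\subseteq\mathbb R^p$,*

$$\max_{y_i\in Y_i}\operatorname{rank}(y_1,\dots,y_N)=\min_{S\subseteq[N]}\Big(N-|S|+\dim\operatorname{span}\bigcup_{i\in S}Y_i\Big).$$

The usual statement is for finite sets. The general case follows by choosing a finite spanning subset of each $Y_i$.

**Lemma A.3** (Ostrowski, 1946; see Kolchin, 1968). *Let $K\subseteq\Omega$ be differential fields, both with field of constants $\mathbb C$. Let $u_1,\dots,u_n\in\Omega$ have derivatives in $K$. If they are algebraically dependent over $K$, then some nontrivial $\mathbb C$-linear combination of them lies in $K$.*

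**Lemma A.4** (Liouville; see Rosenlicht, 1972). *For $c\ne0$, the function $e^{c\alpha^2}$ has no elementary antiderivative. In particular, it has none in a field generated over $\mathbb C(\alpha)$ by exponentials of polynomials.*

## B Proof of Lemma 3.3

Call $\theta$ *$k$-regular* if the numbers $t_\nu=z_\nu(\theta)$, $\nu\in I_k$, are positive and pairwise different. Let $\theta(\alpha)$ be obtained from $\theta$ by replacing $\theta_k$ with $\alpha\theta_k$. Then

$$z_\nu(\theta(\alpha))=\alpha t_\nu\qquad(\nu\in I_k).\tag{5}$$

We argue by induction on $k$. Suppose that the functions $z_\nu$, $\nu\in I_k$, are pairwise different, which for $k=1$ is Assumption 3.1. By Lemma A.1 their values are different almost everywhere. Adding a large common constant to the biases of layer $k$ makes the values positive. So the $k$-regular points form a nonempty open set.

A nontrivial linear relation among the $\sigma(z_\nu)$ would give $\sum_\nu c_\nu\sigma(\alpha t_\nu)=0$ for all $\alpha$, at a $k$-regular point. As $t\to-\infty$, we have $\sigma(t)\sim e^t$ for sigmoid and softplus, and $\sigma(t)\sim-\phi(t)$ for GELU. Among the terms with $c_\nu\neq0$, the one with the smallest $t_\nu$ therefore dominates as $\alpha\to-\infty$. This is a contradiction.

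Now let $k+1<L$, and suppose that $\sum_i\langle q_i,g_{k+1}(x_i)\rangle\equiv0$ with $q_i\in\mathbb R^{n_{k+1}}$. Set $b_{k+1}=0$ and fix an admissible $U_{k+1}$. Then

$$\sum_i\langle U_{k+1}q_i,f_k(x_i)\rangle\equiv0$$

as a function of $\theta_1,\dots,\theta_k$. The previous paragraph gives $U_{k+1}q_i=0$. Since $U_{k+1}$ was arbitrary, Assumption 2.2 gives $q_i=0$.

So the $z_\nu$, $\nu\in I_{k+1}$, are linearly independent. In particular they are pairwise different, which continues the induction. Finally, differentiating a relation $\sum c_\nu z_\nu^2\equiv0$ along a common shift of the biases of that layer gives $\sum c_\nu z_\nu\equiv0$. Hence the squares are linearly independent too. $\square$

## C Proof of Theorem 3.4

We first treat functions of the scaling variable alone. Let $\Omega$ be the field of germs of meromorphic functions of $\alpha$ at $0\in\mathbb C$.

**Lemma C.1.** *Let $t_1,\dots,t_n$ be distinct positive numbers, and let $K=\mathbb C(\alpha,A(\alpha t_1),\dots,A(\alpha t_n))\subseteq\Omega$.*

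1. *If each of the families $(t_\nu)$ and $(t_\nu^2)$ is linearly independent over $\mathbb Q$, then the $A(\alpha t_\nu)$ are algebraically independent over $\mathbb C(\alpha)$.*
2. *For softplus and GELU, the $H(\alpha t_\nu)$ are algebraically independent over $K$, with no further condition on the $t_\nu$.*

**Proof.** Put $E_\nu=e^{\alpha t_\nu}$ for sigmoid and softplus, and $E_\nu=e^{-\alpha^2t_\nu^2/2}$ for GELU. Then $\mathbb C(A(\alpha t_\nu))=\mathbb C(E_\nu)$, so $K$ is closed under differentiation.

In part 1, different monomials in the $E_\nu$ have the form $e^{c\alpha}$, respectively $e^{c\alpha^2}$, with different real numbers $c$. Comparing growth as $\alpha\to+\infty$ shows that they are linearly independent over $\mathbb C(\alpha)$. This proves part 1.

Suppose that part 2 fails. Since $H'=A$, Lemma A.3 gives constants $c_\nu$, not all zero, such that

$$u=\sum_\nu c_\nu H(\alpha t_\nu)\in K,\qquad u'=\sum_\nu c_\nu t_\nu A(\alpha t_\nu).$$

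*Case 1: softplus.* Every element of $K$ is meromorphic on $\mathbb C$, so $u'$ has no simple pole. Let $t$ be the largest $t_\nu$ with $c_\nu\ne0$. The corresponding term of $u'$ has a simple pole at $\pi\sqrt{-1}/t$. All poles of the other nonzero terms have larger modulus. This is a contradiction.

*Case 2: GELU.* Let $\gamma_1,\dots,\gamma_l$ be a $\mathbb Z$-basis of the additive group generated by the numbers $-t_\nu^2/2$, and put $Y_j=e^{\gamma_j\alpha^2}$. Then $K=\mathbb C(\alpha)(Y_1,\dots,Y_l)$, and the $Y_j$ are algebraically independent over $\mathbb C(\alpha)$ by the argument for part 1.

Hence $Y_j\mapsto e^{\gamma_j}Y_j$ defines an automorphism $T$ of $K$ over $\mathbb C(\alpha)$. It commutes with differentiation, because $Y_j'=2\gamma_j\alpha Y_j$. Moreover $TE_\nu=e^{-t_\nu^2/2}E_\nu$, and these eigenvalues are distinct. Choose $\nu_0$ with $c_{\nu_0}\ne0$. The element

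$$\prod_{\nu\ne\nu_0}\big(T-e^{-t_\nu^2/2}\big)\,u\ \in K$$

has a nonzero constant multiple of $E_{\nu_0}$ as its derivative. This contradicts Lemma A.4. $\square$

**Proof of Theorem 3.4.** We prove two claims, in which $\nu$ ranges over $I_k$.

*(a) For $2\le k<L$, the $A(z_\nu)$ are algebraically independent over $\mathcal R_k$.*

Suppose there is a polynomial relation, and let $c\in\mathcal R_k$ be one of its nonzero coefficients. By Lemmas 3.3 and A.1, each nontrivial rational linear relation among the values $t_\nu=z_\nu(\theta)$, or among their squares, holds only on a null set. There are countably many such relations. So we can choose a $k$-regular $\theta$ that satisfies none of them and has $c(\theta)\neq0$.

Restrict the polynomial relation to the line $\theta(\alpha)$. Its coefficients become polynomials in $\alpha$, and $c$ is nonzero at $\alpha=1$. By (5), this contradicts Lemma C.1(1).

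*(b) For softplus and GELU and $1\le k<L$, the $H(z_\nu)$ are algebraically independent over $\mathcal R_k[A(z_\nu):\nu\in I_k]$.*

Given a relation with a nonzero coefficient $c$, choose a $k$-regular $\theta$ with $c(\theta)\ne0$. On the line $\theta(\alpha)$ all coefficients become elements of $K$. The function $c(\theta(\alpha))$ is real analytic on $\mathbb R$ and nonzero at $1$, so its germ at $0$ is nonzero. This contradicts Lemma C.1(2).

Claim (a) proves the theorem for the sigmoid, and claim (b) with $k=1$ is part 2. For softplus and GELU with $k\ge2$, the two claims show that the $H(z_\nu)$ and $A(z_\nu)$ are jointly algebraically independent over $\mathcal R_k$. For softplus these are $\sigma(z_\nu)$ and $\sigma'(z_\nu)$. For GELU,

$$\sigma(z_\nu)=z_\nu H(z_\nu),\qquad\sigma'(z_\nu)=H(z_\nu)+z_\nu A(z_\nu).$$

Since $z_\nu$ is a nonzero element of the integral domain $\mathcal R_k$, this change of variables is invertible over its field of fractions. It therefore preserves algebraic independence. $\square$

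## D Proofs of Lemmas 4.1 and 4.2

**Proof of Lemma 4.1.** Let the columns of $B$ form a basis of $E$. Substituting the true values for the free variables turns $\tilde JB$ into $JB$. So the rank of $JB$ never exceeds the maximum rank of $\tilde JB$.

Conversely, take a minor of $\tilde JB$ that is nonzero somewhere. It is a nonzero polynomial in $\xi$, and its coefficients are polynomials in $\theta$ and the $A(z_\nu)$, $\nu\in I_1$. We substitute the true values one layer at a time, starting from layer 1.

At layer 1 the polynomial stays nonzero by Theorem 3.4(2); for the sigmoid there is nothing to substitute. When we reach layer $k\ge2$, the coefficients are polynomials in $\theta$ and in analytic functions of $\theta_1,\dots,\theta_{k-1}$. They lie in $\mathcal R_k$, so the polynomial stays nonzero by Theorem 3.4(1).

Thus the corresponding minor of $JB$ is a nonzero analytic function, and Lemma A.1 applies. $\square$

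**Proof of Lemma 4.2.** The condition is sufficient by (2). For necessity, fix $i\in S$, so that $\dot g_L\equiv0$ in $\xi_i$. Suppose that $\dot g_{k+1}\equiv0$ for some $k\ge2$. The vector $\dot g_k$ does not involve the free variables of layer $k$. The polynomials $1$, $(a_k)_h$ and $(s_k)_h$, $h\in[n_k]$, in those variables are linearly independent. Comparing their coefficients in (2) gives

$$\dot b_{k+1}=0,\qquad\dot U_{k+1}=0,\qquad(\dot g_k)_h\,(U_{k+1})_{h:}\equiv0\quad(h\in[n_k]).$$

No row of $U_{k+1}$ vanishes, so $\dot g_k\equiv0$. Downward induction on $k$ finishes the proof. $\square$

## E Proofs of Theorem 4.3 and Corollary 4.4

**Proof of Theorem 4.3.** Choose $\theta$ with all weights and all first-layer pre-activations nonzero. Let $v\in E$ be orthogonal to $V_{\{i\}}(\theta)$. Lemma 4.2 gives $v_k=0$ for $k\geq3$, so $v=0$ for the sigmoid.

For softplus and GELU we have $v_1=0$, and hence $\dot g_2=\dot U_2^Ta_1+\dot b_2\equiv0$. Here $a_1$ ranges over all of $\mathbb R^{n_1}$, so again $v=0$.

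Thus, for every $i$, the restrictions of the possible rows $j_i$ span the dual space of $E$. We can choose the rows one after another so that each raises the rank until it reaches $\min\{N,\dim E\}$. Now apply Lemma 4.1. $\square$

**Proof of Corollary 4.4.** Choose $m$ disjoint groups of $\lfloor n_{L-1}/m\rfloor$ neurons in layer $L-1$. Set to zero all output weights except those from the $l$-th group to the $l$-th output, $l\in[m]$. Each output is then a scalar network satisfying our assumptions. It has at least $N$ parameters in layer $L-1$ that affect no other output.

The Jacobian with respect to these parameters is block diagonal. By Theorem 4.3, every block has rank $N$ for almost all values of the parameters not set to zero. So the full Jacobian has rank $Nm$ somewhere, and hence almost everywhere. $\square$

## F Proof of Lemma 4.5

The space $V_S(\theta)$ is spanned by the coefficient vectors of the polynomials $j_i(\theta,\cdot)$, $i\in S$. These vectors are analytic in $\theta$. By Lemma A.1 it suffices to find, for each $S\ne\emptyset$, one $\theta$ satisfying (3).

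We take all weights above layer 1 to be nonzero, so that Lemma 4.2 applies. Write $z_{ih}=g_1(x_i)_h$, and let $\dot z_{ih}$ be its derivative in the direction $v$. Let $Z\subseteq\mathbb R^{S\times n_1}$ be the image of the linear map $\theta_1\mapsto(z_{ih})$. It has dimension $r(S)$ and contains $(\dot z_{ih})$.

**Case 1: GELU.** Let $u_h$ and $\dot u_h$ be the rows of $U_2$ and $\dot U_2$. Join two neurons of layer 1 if their rows contain a common weight. Call the connected components *classes*, and let $C(h)$ be the class of $h$. By Definition 2.1, and since all weights are nonzero, $\operatorname{diag}(\mu)U_2$ is admissible if and only if $\mu$ is constant on each class.

*Step 1: the orthogonal complement.* Suppose that $z_{ih}\ne0$ for all $i\in S$ and all $h$, and let $v\perp V_S(\theta)$. The coefficient of $\eta_h$ in $\dot g_2$ and the constant term both vanish. So for all $i\in S$,

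$$\dot z_{ih}u_h+z_{ih}\dot u_h=0,\qquad\sum_hz_{ih}\phi(z_{ih})\dot z_{ih}u_h+\dot b_2^T=0.$$

As $u_h\ne0$, the first equation shows that $\mu_h=\dot z_{ih}/z_{ih}$ does not depend on $i$, and that $\dot U_2=-\operatorname{diag}(\mu)U_2$. Hence $\mu$ is constant on classes. With $\psi(t)=t^2\phi(t)$, we obtain

$$(\mu_hz_{ih})\in Z,\qquad\sum_h\mu_h\psi(z_{ih})u_h\ \text{ does not depend on }i\in S.\tag{6}$$

The map $v\mapsto\mu$ is linear on $V_S(\theta)^\perp$. Its kernel consists of the first-layer directions with $\dot z=0$ on $S$, and has dimension $p_1-r(S)$. Let $\kappa$ be the dimension of the space of solutions $\mu$ of (6) that are constant on classes. Then

$$\dim V_S(\theta)\ge p'+r(S)-\kappa.\tag{7}$$

*Step 2: a family of parameters.* Fix $(t_{ih})\in Z$ with distinct positive entries, which exists by Appendix B. Let $\Lambda$ be the linear space of vectors $\lambda$, indexed by the classes, such that $(\lambda_{C(h)}t_{ih})\in Z$. It contains the all-ones vector, and its dimension $l$ is at most $r(S)$. Choose classes $C_1,\dots,C_l$ whose entries form a coordinate system on $\Lambda$.

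Let $Q$ be the quotient of $\mathbb R^{S\times n_2}$ by the matrices whose rows are all equal. Let $e_i$ be the standard basis vectors of $\mathbb R^S$. For a class $C$ and $\tau\in\mathbb R$, define

$$R_C(\tau)=\sum_{i\in S}\sum_{h\in C}\psi(\tau t_{ih})\,[e_iu_h]\in Q.$$

For $\lambda\in\Lambda$ without zero entries, choose $\theta_1$ with $z_{ih}=\lambda_{C(h)}t_{ih}$. Substituting $\omega_C=\mu_C\lambda_C$ in (6) shows that $\kappa$ is the dimension of the kernel of

$$\Lambda\to Q,\qquad\omega\mapsto\sum_C\frac{\omega_C}{\lambda_C}R_C(\lambda_C).\tag{8}$$

*Step 3: the choice of $\lambda$ and $U_2$.* Start with all weights of layer 2 equal to one. The functions $\tau\mapsto\psi(\tau t_{ih})$ decay at different Gaussian rates, so they are linearly independent. The span of the curve $R_C$ therefore contains $[e_iu_h]$ for all $i\in S$ and $h\in C$. It thus has dimension at least $|S|-1$.

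We can now choose $\lambda_{C_1},\dots,\lambda_{C_l}$ successively so that the vectors $R_{C_j}(\lambda_{C_j})$ have rank at least $\min\{l,|S|-1\}$. This is an open condition. No coordinate vanishes identically on $\Lambda$, so after a small perturbation $\lambda$ has no zero entry.

Multiply the outgoing weights of all classes other than $C_1,\dots,C_l$ by $\varepsilon$. At $\varepsilon=0$ the map (8) has rank at least $\min\{l,|S|-1\}$. The same then holds for small $\varepsilon\ne0$, where all weights are nonzero and Step 1 applies. Thus $\kappa\le\max\{0,l-|S|+1\}$. Since $l\le r(S)$ and $p'\ge1$, inequality (7) gives (3).

**Case 2: softplus.** By Lemma A.1, we can choose $U_2$ of rank $n_1$ with nonzero weights. By Lemma 4.2, every $v\perp V_S(\theta)$ satisfies

$$\dot U_2=0,\qquad U_2^T\big(\sigma'(z_i)\circ\dot z_i\big)=-\dot b_2\quad(i\in S),\tag{9}$$

where $z_i=(z_{ih})_h$. The map $U_2^T$ is injective and $\sigma'>0$. So a first-layer direction is orthogonal to $V_S(\theta)$ only if $\dot z=0$ on $S$. This gives $\dim V_S(\theta)\ge r(S)$, which proves (3) when $|S|\le r(S)$.

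Let $|S|>r(S)$. For each $h$, the linear forms $z_{ih}$, $i\in S$, satisfy a nontrivial relation $\sum_ic_{ih}z_{ih}\equiv0$. These forms are nonzero and distinct, so the analytic function

$$D_h=\sum_{i\in S}c_{ih}\big(1+e^{-z_{ih}}\big)$$

is nonzero. Choose $\theta_1$ with $D_h\ne0$ for all $h$.

By (9), the number $\gamma_h=\sigma'(z_{ih})\dot z_{ih}$ does not depend on $i$. Hence $\dot z_{ih}=\gamma_h(1+e^{-z_{ih}})$, and

$$0=\sum_ic_{ih}\dot z_{ih}=\gamma_hD_h.$$

It follows that $\dot z=0$ on $S$ and $\dot b_2=0$. So $V_S(\theta)^\perp$ has dimension $p_1-r(S)$, and $\dim V_S(\theta)=p'+r(S)$. $\square$

## G Proof of Proposition 4.7

Here $p'=2$ and $r(S)=\dim S+1$ for $S\neq\emptyset$. The six points affinely span $\mathbb R^3$ and no three are collinear, so (4) holds and $\rho=6$.

Write $z=\langle w,x\rangle+b$. The columns of $J$ are multiples of the functions $1$, $\sigma(z)$, $\sigma'(z)$ and $\sigma'(z)x^{(j)}$, $j\in[3]$, evaluated on the inputs. For the sigmoid,

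$$1/\sigma'(z)=2+e^z+e^{-z},\qquad\sigma(z)/\sigma'(z)=1+e^z.$$

After dividing each row by $\sigma'(z)$, all columns lie in the span of $1$, the three coordinates, $\cosh\langle w,x\rangle$ and $\sinh\langle w,x\rangle$. On the points $\pm e_j$, the last function equals $\sum_j\sinh(w_j)x^{(j)}$. So this span has dimension at most five. $\square$

## H Proofs of Corollaries 4.8 and 4.9

**Proof of Corollary 4.8.** If (4) fails, then $\operatorname{rank}J<N$ everywhere, and $F(\mathbb R^p)$ is null by Sard's theorem. Suppose that (4) holds.

1. By Theorem 4.6, $F$ is a submersion at almost every point. So its image contains a ball.

2. Differences of points of this ball cover a neighborhood of zero. Scaling $\theta_L$ scales $F$, so $F(\mathbb R^p)-F(\mathbb R^p)=\mathbb R^N$.

3. Let $J(\theta^0)$ have rank $N$. There are $c,R>0$ with $\|J(\theta)^Tu\|\ge c\|u\|$ for all $u$ whenever $\|\theta-\theta^0\|\le R$. Put $\delta=\beta(F(\theta)-F(\theta^0))-y$, so that the flow is $\theta'=-\beta J^T\delta$. While the flow is in this ball and $\delta\ne0$,
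$$\frac{d}{dt}\|\delta\|=-\frac{\|\theta'\|^2}{\|\delta\|}\le-\beta c\|\theta'\|\le-\beta^2c^2\|\delta\|.$$
The length of the trajectory is thus at most $\|y\|/(\beta c)$. For $\beta>\|y\|/(cR)$ it never leaves the ball. It then converges, and $\|\delta(t)\|\le\|y\|e^{-\beta^2c^2t}$. $\square$

**Proof of Corollary 4.9.** Here $p'=n_1+1$ and $r(S)=n_1(\dim S+1)$. Condition (4) reads $|S|-1\le n_1(\dim S+2)$ for all $S\ne\emptyset$, that is, $n_1\ge n^*$. A difference of two networks with $n^*$ hidden neurons is a network with $2n^*$ hidden neurons. All three statements now follow from Corollary 4.8. $\square$
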